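# How Forgetting Turns Coevolution into a Computer: A Theoretical Analysis of Stabilised UMDA on Combinatorial Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Benford and Lehre added a stabilising operator to the coevolutionary algorithm Tournament UMDA in order to keep opponents diverse. The operator also makes the population forget positions that it does not visit, so the quality of play at a position records how the game has recently been played. We ask what the algorithm can do with this unintended memory, and prove that it can carry out any computation. For every sufficiently small constant operator strength, every space-bounded Turing machine can be encoded in an impartial game on which the algorithm executes the machine step by step. It follows that, on games with $N$ positions, the algorithm can cycle with period $2^{\Omega(\sqrt N)}$, and that it is PSPACE-hard to tell whether its runtime is below $2^{\sqrt N}$ or above $2^{N/50}$. Without the operator, the same games take polynomial time. We also prove that at every constant strength the operator raises the runtime on two-heap Nim from polynomial to $e^{\Omega(N)}$.

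## 1 Introduction

Cycling and forgetting are two well-known ways in which a coevolutionary algorithm (CoEA) can fail. On impartial combinatorial games, Tournament UMDA has a structural protection against both. The direction in which selection changes play at a position depends only on later positions, so a large population learns the game by backward induction. This gives a runtime of $N^{O(\bar s)}$ on games with $N$ positions, where $\bar s$ is a graph invariant called switchability [3].

In [4], Benford and Lehre equipped the algorithm with a mutation operator of constant strength $c$, which pulls all frequencies towards the uniform distribution. They proved a nearly tight runtime bound on the game Reciprocal LeadingOnes (RLO), observed speed-ups on six games, and suggested that their method of analysis could extend to other games.

The operator has a side effect. A position that is visited often is played well, while one that is visited rarely reverts to random play. The moves chosen early in the game therefore determine which later positions are played well, and this in turn determines which early moves are rewarded. The population has acquired a memory that it can both write and read. *What can the algorithm do with this memory?* Our main result is that it can do anything a computer can.

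**Theorem 1.1** (Theorem 4.1, informal version). *Let $c>0$ be a small enough constant. For any computation on a tape of length $m$, there is an impartial game with $O(m^2)$ positions on which stabilised Tournament UMDA performs that computation with overwhelming probability. It finds an optimal strategy in subexponential time if and only if the computation accepts. The unstabilised algorithm solves the same game in polynomial time.*

The algorithm is unmodified. It starts from uniform frequencies, has a polynomial population, and sees only wins and losses. As a consequence, its runtime is PSPACE-hard to estimate even very roughly, although the games themselves can be solved in linear time. Moreover, for families of games built from repeating gadgets, as RLO is, it is undecidable whether the runtime is polynomial or exponential (Corollary 4.2).

These games are purpose-built, and $c$ must be very small. Our second result shows that forgetting is also decisive on a classical game, for every constant strength.

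**Theorem 1.2** (Corollary 5.2, informal version). *For every constant $c\in(0,1]$ and all sufficiently large populations, stabilised Tournament UMDA needs time $e^{\Omega(N)}$ on two-heap Nim.*

### 1.1 Related work

Stable estimation of distribution algorithms were introduced by Friedrich, Kötzing and Krejca [7]. Doerr and Krejca [6] showed that their stable compact genetic algorithm can need exponential time on OneMax, because the pull towards $1/2$ outweighs a weak fitness signal. This is the closest precedent for Theorem 1.2. In our setting the signal is not fixed, and we must rule out that coevolving opponents concentrate it wherever it is needed.

The closest precedents for Theorem 1.1 concern matrix games. Andrade, Frongillo and Piliouras [1] proved that replicator dynamics are Turing complete, and Hirota [10] proved noncomputability results for replicator dynamics and multiplicative weights. These works use deterministic dynamics in general-sum games, and store the computation in exact real numbers. Online gradient descent can also perform PSPACE computations [5]. Our result concerns a sampled algorithm on acyclic win–lose games of perfect information, where selection alone performs backward induction. We know of no earlier hardness result for predicting the runtime of a CoEA.

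In evolutionary game theory, mutation is known to stabilise equilibria [2], and rare mutation in large populations selects the backward induction outcome of a fixed game [9]. The idea that drift at unreached positions affects play at reached ones appears in [8, 12]. Our intermediate model of computation is a form of the asynchronous circuits of Muller and Bartky [11].

### 1.2 Notation

An *impartial game* is a finite rooted acyclic directed graph. The players move alternately along edges, and a player who cannot move loses. A *strategy* selects a move at every non-sink position. Our games are first-player wins, and a strategy is *optimal* if it wins as first player against every opponent. We write $N$ for the number of positions. Logarithms are natural unless a base is shown.

## 2 Tournament UMDA

The algorithm of [4] has parameters $\mu\in\mathbb N$, $\gamma>0$ and $c\in[0,1]$. It keeps a distribution $p_t(u,\cdot)$ over the moves at each position $u$, which is initially uniform. The population $P_{t+1}$ is formed by repeating the following $\mu$ times independently.

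1. Sample two strategies from the product distribution $p_t$, play them against each other, and keep the winner.
2. Independently for each $u$, resample the winner's move at $u$ uniformly with probability $\kappa=c\prod_v(1-p_t(u,v))$.

Let $q(u,\cdot)$ be the empirical distribution of moves at $u$ in $P_{t+1}$. Then $p_{t+1}(u,\cdot)$ is obtained by constraining its entries to be at least $\gamma$. At a position with two moves, this clamps $q$ to $[\gamma,1-\gamma]$. At a position with at most $\Delta\le1/(2\gamma)$ moves, we only need that $p_{t+1}(u,v)\ge(1-2\Delta\gamma)q(u,v)$ [3, Lemma 3.1]. The *runtime* $T$ is $\mu$ times the first $t\geq 1$ for which $P_t$ contains an optimal strategy.

In a play between two samples, let $r(u)$ be the probability of visiting $u$, and let $s_u$ be the probability that the player to move at $u$ wins. By [3, Lemma 3.2], the winner's strategy moves from $u$ to $v$ with probability $p_t(u,v)[1+r(u)(1-s_v-s_u)]$.

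Define the *value* of this move as $\operatorname{val}(u,v)=1-2s_v$. Suppose that $u$ has two moves $v,v'$, and put $p=p_t(u,v)$. Accounting for mutation, with $\kappa=cp(1-p)$, gives

$$\mathbb E[q(u,v)\mid p_t]=p+p(1-p)\big[(1-\kappa)a+c(\tfrac12-p)\big],\qquad a=\tfrac12r(u)\big(\operatorname{val}(u,v)-\operatorname{val}(u,v')\big).\tag{1}$$

## 3 Programs and their games

Consider Boolean variables $1,\dots,n$, and write $\bar\ell$ for the negation of a literal $\ell$. A *state* is a set containing one literal of each variable. A *rule* $C\Rightarrow\ell$ has a set $C$ of literals, its *conditions*, and a *target* $\ell$. It is *enabled* in a state if its conditions are true, and *excited* if in addition its target is false.

**Definition 3.1.** *For $k\ge4$, a $k$-program $\Pi$ consists of a set of rules, a state $\sigma_0$ and an output literal $\omega$, with the following properties.*

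**P1** *The literals of each rule belong to distinct variables, which differ by at most $k$. Each variable occurs in at most $k$ rules.*

**P2** *No rule is excited in $\sigma_0$, and no target lies on variable $1$. Each variable $i\ge2$ has one designated* boot rule*, which is enabled in $\sigma_0$, has its target on $i$, and has its conditions on smaller variables.*

**P3** *Let $\sigma_1$ be $\sigma_0$ with variable $1$ flipped. For $s\ge1$, at most one rule is excited in $\sigma_s$. If there is one, then $\sigma_{s+1}$ is obtained by making its target true, and otherwise the program stops. No variable is flipped in two consecutive steps.*

**P4** *The literal $\omega$ is false in $\sigma_0$, and stays true once it is true.*

Let $S$ be the first $s$ with $\omega\in\sigma_s$. Either $S\le2^n$ or $S=\infty$.

Our Turing machines have a binary tape with cells $1,\dots,m$. The head starts on cell $m$ and moves in every step. A machine accepts by entering its accepting state on cell $m$, and stops without accepting if the head leaves the tape. Both propositions in this section are proved in Appendix A.

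**Proposition 3.2.** *For each machine there is a $k$ such that, from any tape of length $m$, one can construct in polynomial time a $k$-program on $\Theta(m)$ variables that passes through encodings of the successive configurations. After $m$ initial steps, it uses at most five steps per machine step. Moreover, $S<\infty$ if and only if the machine accepts.*

We now build a game $G(\Pi)$ with at most two moves per position. It depends on $k$ and on a small constant $c>0$. Put
$$W=10^5k,\qquad K=W^6,\qquad \varepsilon=c/10^5.$$
A *relay* is a position with one move. Let $g_0$ be a relay to the sink, so that the player to move at $g_0$ wins.

**Ladders.** A *ladder* has rungs $g_1,\dots,g_{n^2}$ and is entered at $g_{n^2}$. The *right* move at $g_j$ leads to $g_{j-1}$ through a relay, and the *wrong* move leads there directly. We use two ladders, the *timer* and the *goal*.

**Lotteries.** A *coin* is a complete binary tree of even depth $d$ in which every leaf has two moves, leading through relays to two common exits.

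An *outcome* is a position together with a choice of whether the turn changes on the way there. Given outcomes with positive *nominal probabilities*, approximate these by a dyadic distribution, within a factor $1\pm\varepsilon/2$. A *lottery* is a complete binary tree of coins whose exits are assigned to the outcomes in these proportions, with an extra relay where the turn must change. To pass *fairly* to a position is to split the nominal probability equally between its two outcomes. The constant $d$ is chosen in Lemma B.3.

**Tests.** Add a variable $0$ with literals $\mathsf{wait}$ and $\mathsf{go}$, and let $\iota$ be the literal of variable $1$ in $\sigma_0$. Extend and rank the rules as follows.

| Rank | Rules |
|---|---|
| 1 | $\emptyset\Rightarrow\iota$ |
| 2 | the *hold rules* $\{\ell\}\Rightarrow\ell$, for all literals of variables $1,\dots,n$ |
| 3 | $\{\mathsf{go}\}\Rightarrow\bar\iota$, and the rules of $\Pi$ other than boot rules |
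| 4 | the boot rules |

We call $\emptyset\Rightarrow\iota$ and $\{\mathsf{go}\}\Rightarrow\bar\iota$ the *start rules*, and all other rules *ordinary*.

The game has positions $u_0,\dots,u_n$, and $u_{n+1}$ is the sink. Each rule of rank $j$ has $W^j$ positions called its *tests*. One move at a test, the *error*, leads to $g_0$ and so loses. The other leads to a lottery that passes fairly to $u_{i+1}$, where $i$ is the largest variable of the rule.

**Variables.** The two moves at $u_i$ are the two literals of variable $i$. The move $\ell$ leads to a lottery with the following outcomes, where the *chooser* is the player who chose $\ell$.

| | Outcome | Nominal probability |
|---|---|---|
| (a) | fairly to each test of each rule with condition $\bar\ell$ | $2cK$ each |
| (b) | each test of each rule with target $\bar\ell$, chooser to move | $c/2$ each |
| (c) | if $\ell=\omega$: fairly to the goal | $100c$ |
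| (d) | if $\ell=\mathsf{go}$: the timer, chooser to move | $100c$ |
| | if $\ell=\mathsf{wait}$: the timer, other player to move | $100c$ |
| | if $\ell=\mathsf{wait}$: $g_0$, chooser to move | $100c$ |
| (e) | fairly to $u_{i+1}$ | the remainder |

**Root.** The game begins with a lottery. With nominal probability $c/100$, it enters the goal with the first player to move. Otherwise it enters another lottery with the second player to move, and this passes fairly to $u_0$.

The graph is acyclic, as the tests of a rule with largest variable $i$ can be ordered between $u_i$ and $u_{i+1}$. It has $N=4n^2+O(n)$ positions.

**Proposition 3.3.** *Every optimal strategy for $G(\Pi)$ makes the right move at every rung of the goal. Any strategy that does so, and makes certain prescribed moves at the $O(1)$ leaves in the root lottery, is optimal.*

## 4 Stabilised UMDA executes every program

Implicit constants in this section may depend on $k$ and $c$.

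**Theorem 4.1.** *For every $k\ge4$ there is $c_0>0$ such that the following holds for every constant $c\in(0,c_0]$. Let $\Pi$ be a $k$-program on $n$ variables, with $n$ sufficiently large, and put $H=\lfloor2^{n^2/10}\rfloor$. Run Tournament UMDA on $G(\Pi)$ with strength $c$, $\gamma=1/(100N)$ and $N^3\le\mu\le H$. Then, with probability $1-2^{-\Omega(N)}$:*

(i) *Up to generation $H$, the frequencies follow $\Pi$. That is, there are times $t_0<t_1<\cdots$ with $t_s=O((n^2+s)\log n)$ such that every literal of $\sigma_s$ has frequency $1-\gamma$ at time $t_s$, and those shared with $\sigma_{s+1}$ keep this frequency until $t_{s+1}$.*

(ii) *We have $T\ge\mu\min\{S,H\}$. If $S<\infty$, then $T=O(\mu(n^2+S)\log n)$.*

*In contrast, there is a constant $C$ such that, with strength $0$ and $\mu=N^C$, the runtime on the same game is at most $N^{2C}$ with probability $1-2^{-\Omega(N)}$.*

The proof is in Appendix B. It also shows that (i) holds with high probability for any polynomial number of generations once $\mu$ is a large multiple of $N\log N$, which is the regime of [4]. There are four main ideas.

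First, the operator creates chance moves. Each leaf of a coin is visited too rarely to be learned, so lotteries follow their nominal probabilities.

Second, forgetting evaluates conjunctions. If some condition of a rule is false, then outcome (a) sends plays to its tests, and the population stops making errors there. Once all conditions are true, the tests are forgotten. Outcome (b) then punishes any player who contradicts the target. Outcome (a) is fair, so writing to a test does not influence the writer. Outcome (b) is spread over many tests, so reading does not erase what is read.

Third, only a bounded part of the game produces errors at any time. This is essential when $c$ is constant, since every variable must be reached with constant probability in order to resist the operator. If a rule is not excited, then its tests are either played correctly or avoided. Almost every play therefore passes through each $u_i$.

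Fourth, a variable that has just flipped must be secured by its hold rule before the next step begins. The tests of the next excited rule still receive plays through outcome (b), whereas those of the hold rule do not. The hold rule's tests are therefore forgotten first.

**Corollary 4.2.** *There is $c_0>0$ such that the following hold for every constant $c\in(0,c_0]$, with $\gamma=1/(100N)$ and $\mu=N^3$.*

(i) *There are games on which, with probability $1-2^{-\Omega(N)}$, the frequencies of the literals pass $2^{\Omega(N)}$ times around a cycle of $2^{\Omega(\sqrt N)}$ distinct states.*

(ii) *It is PSPACE-hard to distinguish games with $\mathbb P[T\le2^{\sqrt N}]\ge2/3$ from games with $\mathbb P[T\ge2^{N/50}]\ge2/3$.*

(iii) *Each word $w$ determines a family of games, each consisting of two ladders and a chain of identical gadgets with fixed end pieces, such that with high probability the runtime on the family is either polynomial or $2^{\Omega(N)}$. It is undecidable, given $w$, which case holds.*

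Thus, unless P = PSPACE, no polynomial-time computable graph invariant determines even $\log T$ up to a constant factor.

## 5 Stabilised UMDA cannot optimise two-heap Nim

The same mechanism limits how much of a game can be known at once. Call a position *sharp* if it is winning for the player to move and at least half of its moves are losing. For a strategy $x$, let $U(x)$ be the set of sharp positions at which $x$, playing first, has to move against some opponent. Let $R$ be the minimum of $|U(x)|$ over optimal strategies $x$.

**Theorem 5.1.** *Consider a game with at most $\Delta$ moves per position and at most $D$ moves per play. If $c\in(0,1]$, $\gamma\le c/(400\Delta)$ and $\mu\ge2\cdot10^5c^{-2}\gamma^{-1}\log(N/\gamma)$, then for every $\tau\ge0$,*
$$\mathbb P[T\le\tau]\le2\tau\exp\big(-R/8+700c^{-2}D\log^2(1/\gamma)\big).$$

RLO escapes this bound because a single play visits a constant fraction of its positions. Nim does not. Proofs are in Appendix C.

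**Corollary 5.2.** *Consider Nim with heaps of sizes $m$ and $m-1$. Let $c\in(0,1]$ be constant and $\gamma\ge N^{-O(1)}$, and assume the conditions of Theorem 5.1. Then $T\ge e^{N/9}$ with probability $1-e^{-\Omega(N)}$.*

Every position of this game is within two moves of the root, so its switchability is at most $2$ [3, Section 4]. For $c=0$ and suitable parameters, the runtime is therefore polynomial [3, Theorem 1.1].

## 6 Concluding remarks

The stabilising operator lets information travel forwards through a game as well as backwards, and this makes Tournament UMDA computationally universal. General runtime guarantees for the stabilised algorithm must therefore restrict the game or let $c$ decrease with $N$. Our results are asymptotic, and do not conflict with the speed-ups measured on small games in [4].

The constant $c_0$ in our proof is extremely small. We do not know whether universality persists at $c=0.05$, the value used in those experiments. We also do not know whether populations smaller than those in Theorem 5.1 can solve Nim efficiently.

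# A Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Cell $i$ has a block of variables. These are $I_i$, listed first, then a tape bit $X_i$, a variable $Q_{i,q}$ for each machine state $q$, and a variable $E_{i,q,b}$ for each non-halting state $q$ and bit $b$. In $\sigma_0$, the $X_i$ hold the input, all $I_i$ are true, $Q_{m,q_0}$ is true for the initial state $q_0$, and the other variables are false. The output is $Q_{m,q_{\rm acc}}$.

The boot rules are $\{I_i\}\Rightarrow I_{i+1}$, and $\{I_i\}\Rightarrow\ell$ for each other literal $\ell\in\sigma_0$ of block $i$. We also include $\{\bar I_i\}\Rightarrow\bar I_{i+1}$.

Suppose that in state $q$, reading $b$ on cell $i$, the machine writes $b'$, enters state $q'$ and moves to cell $i'$. Write $E=E_{i,q,b}$, $Q=Q_{i,q}$ and $Q'=Q_{i',q'}$. Let $\mathcal E$ consist of the negations of all other $E$-variables in blocks $i-1$, $i$ and $i+1$. Include the following rules, omitting the last two if $i'$ is off the tape.

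1. $\{\bar I_i,Q,X_i=b\}\cup\mathcal E\Rightarrow E$.
2. $\{E\}\Rightarrow\bar Q$.
3. $\{E,\bar Q\}\Rightarrow(X_i=b')$.
4. $\{E,\bar Q,X_i=b'\}\Rightarrow Q'$.
5. $\{\bar Q,Q'\}\Rightarrow\bar E$.

Properties **P1** and **P2** are immediate. In the first $m$ steps, $I_1,\dots,I_m$ become false in turn, and nothing else is excited.

Now suppose that exactly one $Q$-variable is true and no $E$-variable is. The only excited rule is rule 1 of the applicable transition, if there is one. While its variable $E$ is true, the true $Q$-variable, if any, lies in block $i$ or $i'$. Hence rules 1–4 of all other transitions are disabled, and their rule 5 has a true target. Rules 2–5 of the applicable transition are excited one at a time and in order, with rule 3 skipped if $b=b'$. This produces the next configuration, and proves **P3** and **P4**. ∎

*Proof of Proposition 3.3.* As $d$ is even, the player who enters a lottery moves at every leaf that is reached, and can force any outcome. If play reaches the second lottery, the second player can choose who moves at $u_0$, and so can win. An optimal first player must therefore force play into the goal, which prescribed moves at the leaves achieve. In the goal, right moves keep the turn and win, while a wrong move hands the same opportunity to the opponent. ∎

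# B Proof of Theorem 4.1

## B.1 Further notation

We assume that $c$ is sufficiently small in terms of $k$, and that $n$ is sufficiently large in terms of $k$ and $c$. Constants hidden by $O_k$ depend only on $k$. We write $p(\ell)$ for the current frequency of a literal. The *frequency of a test* is that of its error.

A generation is *$\xi$-regular* if, at every position with two moves, $|q-\mathbb E[q\mid p_t]|\le\xi p(1-p)$. By (1), in such a generation with $c>0$,

$$q=p+cp(1-p)(\alpha-p),\qquad\text{where}\quad\left|\alpha-\tfrac12-(1-\kappa)a/c\right|\le\xi/c.\tag{2}$$

We call $\alpha$ the *aim* of the move. The aims of the two moves at a position sum to $1$.

## B.2 Probabilistic tools

**Lemma B.1.** *For $\xi\in(0,1]$ and any strength in $[0,1]$, a generation fails to be $\xi$-regular with probability at most $2N\exp(-\mu\gamma\xi^2/12)$, whatever the current frequencies.*

*Proof.* By (1), $q$ is an average of $\mu$ independent indicators with mean $p+p(1-p)g$, where $|g|\le3/2$. Each has variance $p(1-p)(1+(1-p)g)(1-pg)\le\frac52p(1-p)$. Bernstein's inequality bounds the failure probability at one position by $2\exp(-\mu\xi^2p(1-p)/6)$. Now use $p(1-p)\ge\gamma/2$ and a union bound. ∎

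The remaining lemmas are deterministic statements about runs in which every generation is $\xi$-regular, for a constant $\xi\le\varepsilon$ fixed in Lemma B.3.

## B.3 Preliminary lemmas for lotteries and ladders

**Lemma B.2.** *Let a move have frequency $p$, aim $\alpha$ and next frequency $p'$.*

**A1** *$p'$ lies between $p$ and $\alpha$.*

**A2** *If $\alpha\le-b<0$, then either $p'=\gamma$ or the odds $p/(1-p)$ fall by a factor of at least $1+cb$.*

**A3** *If $\alpha\ge1/5$ and $p\le1/10$, then $p'\ge(1+c/12)p$.*

*Proof.* **A1** and **A3** are immediate from (2). For **A2**, if $q=p-p(1-p)z$ with $z>0$, then before clamping the odds are multiplied by
$$\frac{1-(1-p)z}{1+pz}\le\frac1{1+z}.\tag{3}$$
Here $z=c(p-\alpha)\ge cb$. ∎

In particular, a move whose aim stays below $-1$ reaches $\gamma$ within $O(\log N)$ generations and remains there.

**Lemma B.3.** *The constants $d$ and $\xi$ can be chosen so that every lottery always produces each outcome with its nominal probability, up to a factor $1\pm\varepsilon$.*

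*Proof.* Let $0<\beta\le\varepsilon$, put $\xi=c\beta/2$, and choose an even $d$ with $(2/3)^d\le\xi$. We show by induction that, in every coin, frequencies lie in $[\frac12-\beta,\frac12+\beta]$ at leaves and in $[\frac13,\frac23]$ at inner nodes.

At a leaf, $|a|\le r\le(2/3)^d$, so the aim is within $\beta$ of $\frac12$. At an inner node, both moves lead to mixtures of the same two exits, with weights differing by at most $2\beta$. Hence $|a|\le2\beta$, and the aim is within $\frac16$ of $\frac12$. Now apply **A1**.

The number of coins along a path through a lottery is bounded in terms of $k$ and $c$. A small enough $\beta$ therefore gives the claim. ∎

It follows that the value of a move into a lottery is within $\varepsilon$ of its nominal value. Fair outcomes contribute nothing to the nominal value.

For a ladder, let $p_j$ be the frequency of the right move at $g_j$. The expected payoff of the player to move at $g_j$ is $\nu_j=\prod_{i\le j}(2p_i-1)$. If the ladder is entered with probability $r$, then the right move at $g_j$ has $a=r\nu_{j-1}$. The *front* $J$ is the largest $j$ for which $p_j$ has ever left $[\frac14,\frac34]$, or $0$ if there is none.

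**Lemma B.4.** *The following hold.*

**B1** *The front advances by $O(1)$ per generation, and does not advance when $r\le c/8$.*

**B2** *If $r\ge8c$ from some time on, then after $O(n^2\log N)$ further generations every $p_j$ equals $1-\gamma$ and stays there.*

**B3** *We have $p(\mathsf{wait})\ge\frac12$ for the first $\Omega(n^2)$ generations, and $p(\mathsf{go})=1-\gamma$ from time $O(n^2\log N)$ on.*

*Proof.* For $j>J$ we have $|a|\le r2^{-(j-1-J)}$. Whenever this is at most $c/8$, the aim lies in $[\frac14,\frac34]$. This proves **B1**.

If all rungs below $g_j$ are at $1-\gamma$, then $\nu_{j-1}\ge1-2\gamma N=0.98$. If also $r\geq 8c$, the wrong move at $g_j$ has aim below $-1$. Induction on $j$ proves **B2**.

Let $\nu=\nu_{n^2}$ for the timer. By outcomes (d), the value of $\mathsf{go}$ minus that of $\mathsf{wait}$ is $100c(2\nu-1)\pm2\varepsilon$. Also $r(u_0)\ge1-c$. So $\mathsf{go}$ has aim below $-1$ if $\nu\le\frac14$, and $\mathsf{wait}$ has aim below $-1$ if $\nu\ge0.98$. The timer always has $r\ge8c$, so **B3** follows from **B1** and **B2**. ∎

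## B.4 Preliminary lemmas for rules

Call variable $i$ *open* if $r(u_i)\ge1-10^{-4}$. Call a rule *calm* if all its tests have frequency $\gamma$, or if its conditions and target all have frequency $1-\gamma$.

**Lemma B.5.** *Suppose that at most $2k$ of the rules whose variables are all smaller than $i$ are not calm. Then variables $0,\dots,i$ are open.*

*Proof.* At each variable, outcomes (a)–(d) have total probability $O_k(c)$. A play that misses $u_j$, for $j\le i$, must do one of the following.

- Enter the goal from the root, or take an outcome (c) or (d).
- Take an outcome (a) or (b) at one of $u_{j-k},\dots,u_{j-1}$.
- Make an error at a test of a rule whose variables are all smaller than $j$.

The first two events have probability $O_k(c)$. Each rule contributes $O_k(c)$ to the third, and a calm rule contributes $O_k(c\gamma)$. There are at most $N\le1/\gamma$ rules, so the total is $O_k(c)\le10^{-4}$. ∎

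In particular, variables $0$ and $1$ are always open.

A rule is *active* if all its tests have frequency at least $1/20$, and *silent* if all have frequency at most $W^{-5}$. The *load* of a rule $\rho=(C\Rightarrow\ell)$ is
$$\lambda_\rho=K\sum_{\ell'\in C}p(\bar\ell')+\tfrac14p(\bar\ell).$$
Put $\tau_0=\lfloor1/(2cW^5)\rfloor$.

**Lemma B.6.** *Let $\ell$ be a literal of a variable $i\ge1$, and let $\rho$ be a rule whose variables are open.*

**C1** *Every test has aim and frequency at most $0.501$. The tests of $\rho$ have aims in $[0.499-1.001\lambda_\rho,\ 0.501-0.999\lambda_\rho]$.*

**C2** *$p(\ell)$ changes by a factor within $1\pm cW^5$ per generation, and by at most $1/8$ over $\tau_0$ generations.*

**C3** *Suppose that $i$ is open, some rule with target $\ell$ is active, and every rule of the same or higher rank with target $\bar\ell$ is silent. Then $\bar\ell$ has aim below $-100$.*

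**C4** *While some condition of $\rho$ has frequency at most $3/4$, its tests have aim below $-K/5$. The rule then stays silent if it is silent, and is silent after $\tau_0$ such generations.*

**C5** *While all conditions of $\rho$ have frequency $1-\gamma$, its tests have aim at least $1/5$. The rule then stays active if it is active, and its tests reach $1/10$ within $O(\log N)$ generations.*

*Proof.* At a test, the error has value $-1$ and the other move has value within $\varepsilon$ of $0$. So $a\le0$. A test of $\rho$ is visited with probability $2c\lambda_\rho(1\pm2\cdot10^{-4})$. Now (2) and **A1** give **C1**.

Let $Z_\ell$ be the sum of the frequencies of all tests of rules with target $\ell$. By outcome (b), the move $\bar\ell$ has value $-\frac c2Z_\ell\pm2\varepsilon$. Hence the aim of $\ell$ is
$$\tfrac12+\tfrac14(1-\kappa)r(u_i)(Z_\ell-Z_{\bar\ell})\pm10^{-3}.\tag{4}$$
At most $k+4\le2k$ rules involve variable $i$, so this is within $W^5$ of $p(\ell)$. This gives **C2**.

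In **C3**, if the active rule has rank $j$, then
$$Z_\ell-Z_{\bar\ell}\ge W^j/20-2kW^{j-1}-2kW^{-1}\ge1000,$$
and (4) applies.

In **C4** we have $\lambda_\rho\ge K/4$, which bounds the aims. By **A2**, after $\tau_0$ generations each test is at $\gamma$ or has odds at most $2(1+cK/5)^{-\tau_0}\le2e^{-W/40}\le W^{-5}$.

In **C5** we have $\lambda_\rho\le kK\gamma+\frac14$, and we apply **C1**, **A1** and **A3**. ∎

Say that the run is *settled in* a state $\sigma$ if the following hold.

**S1** Every literal of $\sigma$ has frequency $1-\gamma$, and its hold rule is active.

**S2** Every ordinary rule disabled in $\sigma$ has all its tests at $\gamma$.

**Lemma B.7.** *The run is settled in $\sigma_0$ at some time $t_0=O(n\log N)$.*

*Proof.* By **B3**, we have $p(\mathsf{wait})\ge\frac12$ throughout the period considered. The rule $\emptyset\Rightarrow\iota$ is always active by **C5**.

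By **C2**, $p(\iota)\ge3/8$ for the first $\tau_0$ generations. By **C4**, both rules with target $\bar\iota$ are silent at time $\tau_0$. From then on, **C3** and **C4** show inductively that they stay silent and that $\bar\iota$ has aim below $-100$. So $p(\iota)$ reaches $1-\gamma$ within $O(\log N)$ generations and stays there.

Suppose that the literals of $\sigma_0$ on variables $1,\dots,i$ stay at $1-\gamma$ from some time on, and that these variables stay open. Consider the ordinary rules on these variables. By **C4**, the disabled ones have all tests at $\gamma$ after $O(\log N)$ further generations. The enabled ones have true targets by **P2**. So all are calm, and if $i<n$, then variable $i+1$ is open by Lemma B.5.

The boot rule of $i+1$ now becomes active by **C5**. It is the only rule of rank $4$ with a target on that variable. By **C3**, its target reaches $1-\gamma$ within $O(\log N)$ generations and stays there.

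After $n$ such stages, **C5** makes the hold rules of $\sigma_0$ active. ∎

**Lemma B.8.** *Suppose that the run is settled in $\sigma_s$. If $\sigma_{s+1}$ exists, then the run is settled in $\sigma_{s+1}$ at most $O(\log N)$ generations later, or $O(n^2\log N)$ generations later when $s=0$. Meanwhile all variables are open, and the literals of $\sigma_s\cap\sigma_{s+1}$ stay at $1-\gamma$. If the program stops at $\sigma_s$, then the run stays settled, with all variables open.*

We first deduce the theorem, and then prove this lemma in Section B.6.

## B.5 Proof of Theorem 4.1

By Lemma B.1, the first $H$ generations are all $\xi$-regular with probability $1-2^{-\Omega(N)}$. In that case, Lemmas B.7 and B.8 give (i).

*Lower bound.* From time $t_0$ until time $t_{S-1}$, or until time $H$ if $S=\infty$, we have $p(\omega)=\gamma$. The goal is then entered with probability at most $(1+\varepsilon)(c/100+100c\gamma)\le c/8$. By **B1**, its front remains at $O(t_0)\le n^2/2$ throughout.

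Every offspring is one of two samples, after mutation. Whenever the front is at most $n^2/2$, Proposition 3.3 shows that an offspring is optimal with probability at most $2(3/4)^{n^2/2}$. Since $\mu H\le2^{n^2/5}$ and $\frac12\log_2(4/3)>0.207$, a union bound leaves a failure probability of $2^{-\Omega(N)}$. As $t_{S-1}\ge S-1$, we obtain $T\ge\mu\min\{S,H\}$.

*Upper bound.* Suppose that $S\le2^n$. From time $t_S$ on, $p(\omega)=1-\gamma$ and all variables are open. By outcome (c) and **B2**, all right moves of the goal are at $1-\gamma$ by time $O((n^2+S)\log n)<H$.

By Proposition 3.3 and the proof of Lemma B.3, a sample is then optimal with probability $\Omega(1)$. It wins when playing first, and mutation leaves its relevant moves unchanged with probability $\Omega(1)$. So the next population contains an optimal strategy with probability $1-e^{-\Omega(\mu)}$.

*Strength zero.* Let $b$ be the number of positions in the root lottery. The goal is always entered with probability at least $\gamma^b$. Take $C=2b+3$, and apply Lemma B.1 with $\xi=\gamma^b/4$.

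Once the rungs below $g_j$ are at $1-\gamma$, (1) and (3) show that the odds of the wrong move at $g_j$ fall by a factor $1+\gamma^b/2$ per generation, until it reaches $\gamma$. The goal is therefore learned within $O(n^2\gamma^{-b}\log N)<N^C$ generations. Each offspring is then optimal with probability at least $0.99\gamma^b$, which proves the claim. ∎

## B.6 Proof of Lemma B.8

Write $\sigma=\sigma_s$ and $\sigma'=\sigma_{s+1}$. Let $\ell$ be the literal that becomes true, and let $v$ be its variable. Let $\rho$ be the rule excited in $\sigma$, or $\{\mathsf{go}\}\Rightarrow\bar\iota$ if $s=0$. Let $\rho'$ be the rule of $\Pi$ excited in $\sigma'$. If there is none, statements about it are vacuous.

By **P3**, the target of $\rho'$ is not on $v$, so it is false in $\sigma$ too. Hence $\rho'$ is disabled in $\sigma$, it has $\ell$ as a condition, and its tests start at $\gamma$. Also by **P3**, every rule of $\Pi$ with target $\bar\ell$ is disabled in $\sigma'$. Its conditions do not involve $v$, so it is disabled in $\sigma$ as well.

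**Claim B.9.** *For as long as $\rho'$ has been silent, **S1** holds for all variables other than $v$, every ordinary rule disabled in both $\sigma$ and $\sigma'$ has its tests at $\gamma$, and all variables are open.*

*Proof.* We use induction on time. The first two statements make every ordinary rule not involving $v$ calm. So all variables are open by Lemma B.5.

Let $\ell'\in\sigma\cap\sigma'$. An ordinary rule with target $\bar\ell'$ is either $\rho'$ or disabled in both states, so it is silent. The only start rule that can have this target is $\emptyset\Rightarrow\iota$, which has rank $1$. Thus **C3**, applied to the hold rule of $\ell'$, keeps $p(\ell')=1-\gamma$, and **C5** keeps that hold rule active.

A rule disabled in both states has a false condition on a variable other than $v$. So **C4** keeps its tests at $\gamma$. ⊡

The same argument, with no exceptional variable, proves the last assertion of the lemma.

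Let $h_t$ be the smallest frequency among the tests of the hold rule of $\ell$. It starts at $\gamma$. Let $t^*$ be the first time at which $h_t\ge1/10$, and let $\lambda=(K+\frac14)p(\bar\ell)$ be the load of this rule.

**Claim B.10.** *Up to and including time $t^*$, every test of $\rho'$ has frequency $e_t\le\gamma^{1/5}h_t^{4/5}$. In particular, $\rho'$ is silent.*

*Proof.* This holds initially. Suppose it holds up to time $t<t^*$, so that Claim B.9 applies. Before clamping, a test of frequency $p$ and aim $\alpha$ is multiplied by $1+c(1-p)(\alpha-p)$. As $\alpha=O_k(1)$, the logarithm of this factor is $c(1-p)(\alpha-p)\pm c/1000$, and the frequency changes by at most $1/1000$.

The target of $\rho'$ has frequency $\gamma$, so $\lambda_{\rho'}\ge0.999\lambda+(1-\gamma)/4$. By **C1**, its tests have aim at most $0.26-0.99\lambda$. Since $e_t\le0.01$, the logarithm of their factor is at most
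$$c(0.261-0.98\lambda).\tag{5}$$

The hold test that attains $h_{t+1}$ had frequency in $[h_t,0.11]$ at time $t$. By **C1**, the logarithm of its factor is at least
$$c(0.89\cdot0.389-1.001\lambda-0.001)\ge c(0.345-1.001\lambda).\tag{6}$$

For every $\lambda\ge0$, (5) is at most $4/5$ of the right-hand side of (6). So the inequality is preserved before clamping. Clamping can only raise the hold test, and if $e_{t+1}=\gamma$ then the inequality holds because $h_{t+1}\ge\gamma$. ⊡

*Reaching $t^*$.* Until time $t^*$, Claim B.9 applies. The conditions of $\rho$ have frequency $1-\gamma$; when $s=0$, this holds from time $O(n^2\log N)$ on, by **B3**. By **C5**, $\rho$ becomes active within $O(\log N)$ further generations.

It has rank at least $3$, and all rules of rank at least $3$ with target $\bar\ell$ are silent. So **C3** drives $p(\bar\ell)$ to $\gamma$, and **C5** then raises $h_t$ to $1/10$. Thus $t^*$ occurs within the time claimed.

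*The situation at $t^*$.* Some hold test of $\ell$ rose to at least $1/10$ in the preceding generation. By **A1** and **C1**, we had $0.501-0.999\lambda\ge0.1$ at time $t^*-1$. By **C2**, $\lambda\le0.41$ at time $t^*$.

In particular $p(\ell)\ge\frac12$. Since $p(\ell)$ started at $\gamma$, **C2** shows that at least $\tau_0$ generations have passed, and that $p(\ell)\ge\frac14$ during the last $\tau_0$ of them. By **C4**, the hold rule of $\bar\ell$ is silent.

*Completing the step.* Put $\tau_1=\lceil\log(1/\gamma)/(25c)\rceil$. By **C1**, a test grows by a factor of at most $1+0.501c$ per generation. During the next $\tau_1$ generations, the tests of $\rho'$ therefore stay below $2\gamma^{1/5-1/40}\le W^{-5}$. So Claim B.9 continues to apply.

During these generations, the following three statements hold by induction.

- The hold rule of $\ell$ is active.
- The hold rule of $\bar\ell$ is silent.
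- $\lambda\le0.41$.

Indeed, by the first two and **C3**, $\bar\ell$ has aim below $-100$, which preserves the third. By the third and **C1**, the hold tests of $\ell$ have aim above $1/20$, which preserves the first. The second is preserved by **C4**.

Throughout this period, the move $\bar\ell$ and all tests of rules with condition $\bar\ell$ have aim below $-100$. Since $(1+100c)^{\tau_1}\ge\gamma^{-2}$, **A2** shows that they all reach $\gamma$. Every ordinary rule disabled in $\sigma'$ either has condition $\bar\ell$ or is disabled in both states. Hence the run is settled in $\sigma'$ at time $t^*+\tau_1$. ∎

## B.7 Proof of Corollary 4.2

We apply Proposition 3.2 and Theorem 4.1 to three fixed machines, and take the least of the three values of $c_0$. For large $n$, we have $4n^2\le N\le5n^2$.

For (i), take a machine that increments a counter of $\Omega(m)$ bits cyclically and never halts. Within $2^n$ steps, the program enters a cycle of length between $2^{\Omega(n)}$ and $2^n$. The run completes $\Omega(H/\log n)$ steps of the program.

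For (ii), take a polynomial-space machine for a PSPACE-complete language. If it accepts, then $T=O(N^32^n\log n)\le2^{\sqrt N}$. Otherwise $T\ge\mu H\ge2^{N/50}$.

For (iii), take a universal machine, with $w$ at the right end of an otherwise zero tape of length $m$, and let $m$ vary. Away from the two ends, the blocks of the program and their gadgets are identical. If the machine accepts $w$ on an unbounded tape, then $S=O(m)$ for all large $m$, and the runtime is polynomial. Otherwise $S=\infty$ for all $m$, and the runtime is $2^{\Omega(N)}$. ∎

# C Supplementary material to Section 5

## C.1 Proof of Theorem 5.1

Put $L=\log(1/\gamma)$, $\eta=c/200$ and $\theta=c/(25L)$. For a sharp position $u$, let $y_u\ge\gamma$ be the total frequency of its losing moves. Define
$$\psi(y)=\max\{1,1/(8y)\},\qquad\Psi_t=\prod_{u\text{ sharp}}\psi(y_u).$$
Then $\Psi_0=1$, and each factor is at most $1/\gamma$.

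*The effect of mutation.* Let $\bar y_u$ be the probability that a sample which is mutated without selection makes a losing move at $u$. Then $\bar y_u\ge y_u+\kappa(\frac12-y_u)$.

Suppose that $y_u\le\frac14$. A most frequent move $v$ satisfies $1-p(u,v)\ge y_u$, whether it is winning or losing. Every other move has frequency at most $\frac12$, and $1-z\ge4^{-z}$ on $[0,\frac12]$. Hence $\kappa\ge cy_u/4$. We conclude that
$$\bar y_u\ge(1+c/16)y_u\ \text{ if }y_u\le\tfrac14,\qquad\bar y_u\ge\tfrac14\ \text{ otherwise}.\tag{7}$$

*A bound on $\Psi_t$.* Condition on $p_t$ and on the paths of the $\mu$ plays, which determine the winners. Let $V_u$ be the number of plays through $u$. At most $D/\eta$ sharp positions have $V_u>\eta\mu$.

For each remaining sharp position $u$, let $X_u$ count the offspring that have a losing move at $u$ and whose play avoided $u$. Entries off a path remain independent samples under the conditioning. So the variables $X_u\sim\operatorname{Bin}(\mu-V_u,\bar y_u)$ are independent.

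By Chernoff's bound, $X_u\ge(1-\eta)^2\mu\bar y_u$ except with probability $\exp(-\eta^2\mu\gamma/4)\le\gamma/N$. When this holds, the next value of $y_u$ satisfies $y'_u\ge(1-\eta)^3\bar y_u$, because $2\Delta\gamma\le\eta$. Since $(1-\eta)^3(1+c/16)\ge e^{c/25}$, (7) then gives
$$\psi(y'_u)\le\max\{1,e^{-c/25}\psi(y_u)\}\le\psi(y_u)^{1-\theta}.$$

Thus $\psi(y'_u)$ is bounded by a function of $X_u$ with mean at most $(1+1/N)\psi(y_u)^{1-\theta}$. Taking the product,
$$\mathbb E[\Psi_{t+1}\mid p_t]\le e^{1+DL/\eta}\,\Psi_t^{1-\theta}.$$
By Jensen's inequality and induction, for all $t$,
$$\log\mathbb E[\Psi_t]\le(1+DL/\eta)/\theta\le5025c^{-2}DL^2.\tag{8}$$

*Sampling an optimal strategy.* Fix $p_t$, and let $x$ be a sample mutated without selection. Reveal its entries in topological order from the root. Whether $u\in U(x)$ is determined by earlier entries, so
$$M=\prod_{u\in U(x)}\frac{\mathbb 1(x(u)\text{ is winning})}{1-\bar y_u}$$
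has mean $1$.

If $x$ is optimal, then all these moves are winning and $|U(x)|\ge R$. By (7), $\bar y_u\ge1/(8\psi(y_u))\ge(1-\log\psi(y_u))/8$. So in this case
$$M\ge\exp\Big(\sum_{u\in U(x)}\bar y_u\Big)\ge e^{R/8}\Psi_t^{-1/8}.$$
By Markov's inequality, $x$ is optimal with probability at most $e^{-R/8}\Psi_t^{1/8}$.

Each offspring is one of two such mutated samples. By (8) and Jensen's inequality, it is optimal with probability at most $2\exp(-R/8+700c^{-2}DL^2)$. A union bound over the first $\tau$ offspring completes the proof. ∎

## C.2 Proof of Corollary 5.2

Here $N=m(m+1)$ and $\Delta,D\le2m$. The only winning move at unequal heaps is to equalise them. An optimal strategy therefore begins by moving to $(m-1,m-1)$, and the opponent can then make it move to $(a,a)$ for any $a<m-1$.

It follows that the strategy can be made to face every position $(a,b)$ with $a\ne b$ and $a,b\le m-1$. All of these except $(1,0)$ and $(0,1)$ are sharp. Hence $R\ge m(m-1)-2=(1-o(1))N$, while $D\log^2(1/\gamma)=o(N)$. Now apply Theorem 5.1 with $\tau=e^{N/9}$. ∎
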